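# Multiplicative deconvolution without regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=X\cdot U$ the survival functions of $X$ and $Y$ satisfy $S^Y(y)=\mathbb E[S^X(y/U)]$. Given $n$ observations of $Y$ and $m$ observations of $U$, we replace both sides by sample means and solve the resulting equation exactly. This amounts to dividing one empirical Mellin transform by the other, with no cut-off, threshold or penalty. Under mild integrability conditions the solution exists, is unique, and obeys a non-asymptotic risk bound in which the error sample acts as the regulariser. On a window $[1/A,A]$ the constant grows like $\log\log A$, and this order is exact. For ordinary smooth errors the solution is minimax rate-optimal whenever $m$ is at most an explicit power of $n$. A larger error sample is harmful. We find the exact asymptotics of the global loss and show that, for regular errors of order $\gamma>1/2$, consistency holds if and only if $m^{1-1/(2\gamma)}\log m=o(n)$.

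## 1 Introduction

Let $X$ and $U$ be independent positive random variables with unknown laws. We estimate $S^X(x):=\mathbb P(X>x)$ from an i.i.d. sample $Y_1,\dots,Y_n$ of $Y=X\cdot U$ and an independent i.i.d. sample $U_1,\dots,U_m$ of $U$. The identity $\mathbb E[S^X(y/U)]=\mathbb P(Y>y)$ has the empirical version

$$\frac1m\sum_{j=1}^m S(y/U_j)=\frac1n\sum_{i=1}^n\mathbb 1\{Y_i>y\}\qquad\text{for almost all }y>0.\tag{1.1}$$

We ask whether the exact solution of (1.1) is a good estimator of $S^X$.

The model with uniform $U$ goes back to Vardi (1989). For a known error law, Mellin methods were developed by Belomestny and Goldenshluger (2020), Brenner Miguel, Comte and Johannes (2021), and Brenner Miguel and Phandoidaen (2022). Our starting point is Brenner Miguel, Johannes and Siebel (2023), cited below as BJS. They treat an unknown error law through the quotient $\widehat M_Y/\widehat M_U$ of the empirical Mellin transforms. They regularise it twice, by a spectral cut-off and by discarding frequencies where $|\widehat M_U|$ is small. Johannes and Siebel (2026) use both devices for linear functionals.

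In additive deconvolution, Diggle and Hall (1993) damp the corresponding quotient, and the threshold is due to Neumann (1997). Later work also protects the denominator, see Johannes (2009), Comte and Lacour (2011), Kappus and Mabon (2014), and Dattner, Reiß and Trabs (2016). For known errors of order $\gamma<1/2$ a distribution function can be estimated without smoothing (Hall and Lahiri, 2008). Our interest is in the ill-posed case $\gamma>1/2$.

Solving (1.1) removes both devices, and there are two reasons to expect failure. First, if the left side is replaced by its expectation, then under the assumptions of BJS the equation has no square integrable solution: one side is continuous and the other has jumps. Second, $1/|\widehat M_U(t)|^2$ typically has infinite mean.

Nevertheless, the solution $\widehat S$ exists and is accurate. Fix $\beta>0$ and write $M_V(t):=\mathbb E[V^{\beta+\mathrm it}]$. Theorem 3.3 states that, for all $m\ge m_0$, $n\geq1$ and $A\ge16$,

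$$\mathbb E\int_{1/A}^A(\widehat S-S^X)^2x^{2\beta-1}dx\le C\log\log A\int_{\mathbb R}\frac{|M_X(t)|^2+m/n}{1\vee m|M_U(t)|^2}\,\frac{dt}{\beta^2+t^2}.\tag{1.2}$$

No lower bound or shape condition on $|M_U|$ is needed. The part of the integral containing $M_X$ is exactly the error-sample term in the oracle inequality of BJS. For ordinary smooth errors we deduce that $\widehat S$ is minimax rate-optimal whenever this term dominates. It then avoids the power of $\log m$ in their data-driven bound, without any tuning. Theorem 4.1 shows, with exact constants, that neither $\log\log A$ nor $m/n$ can be removed from (1.2). To our knowledge, the fully unregularised quotient has not been analysed before.

Three ideas from other areas are related to ours.

- A quotient of complex Gaussian variables has infinite variance but exponentially small bias. This is known in system identification (Guillaume, Kollár and Pintelon, 1996).
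- Estimators that fit the data exactly can be accurate in regression (Belkin, Rakhlin and Tsybakov, 2019; Bartlett, Long, Lugosi and Tsigler, 2020).
- Joint small-ball bounds for a function and its derivative control the minimum modulus of trigonometric polynomials with random coefficients (Konyagin and Schlag, 1999). We need such bounds for sums with random frequencies, uniformly on the real line.

Section 2 fixes the setting. Section 3 gives the risk bounds and rates, and Section 4 the exact asymptotics. The longer proofs are in the Appendix.

## 2 Model assumptions and background

### 2.1 The multiplicative measurement model

Our $\beta>0$ is $c-1$ in the notation of BJS, and we omit their factor $2\pi$ in the frequency. Let $\xi:=\log U$ have density $g$, and put $\xi_j:=\log U_j$. The variable $X$ need not have a density.

**Assumption A.** There are $\varepsilon>0$ and $\eta\ge1$ such that
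$$\int g(y)^2e^{\varepsilon|y|}dy\le\eta,\qquad \mathbb E[U^{5\beta}]\le\eta,\qquad \mathbb E[X^{2\beta}]\le\eta .$$

This covers uniform, Gamma and log-normal errors, Beta$(p,q)$ errors with $q>1/2$, and Pareto errors of index greater than $5\beta$. Unless stated otherwise, the positive constants $c$, $C$ and $m_0$ depend only on $(\beta,\varepsilon,\eta)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[e^{\varepsilon|\xi|/4}]\le C.\tag{2.1}$$

### 2.2 The (empirical) Mellin transform

Let $\mathbb H:=L^2((0,\infty),x^{2\beta-1}dx)$, with norm $\|\cdot\|$. This is the norm that BJS use for $S^X$. Put $\|S\|_A:=\|S\mathbb 1_{[1/A,A]}\|$.

The Mellin transform $\mathcal M[S](t):=\int_0^\infty x^{\beta-1+\mathrm it}S(x)dx$ extends to a bijection from $\mathbb H$ to $L^2(\mathbb R)$, with $2\pi\|S\|^2=\int|\mathcal M[S]|^2$. We have $\mathcal M[S^X](t)=M_X(t)/(\beta+\mathrm it)$ and $M_Y=M_XM_U$.

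**Notation 2.1.** Set $\widehat M_Y(t):=n^{-1}\sum_iY_i^{\beta+\mathrm it}$ and $\widehat M_U(t):=m^{-1}\sum_jU_j^{\beta+\mathrm it}$, and
$$Z:=\sqrt m\,\widehat M_U,\qquad \mu:=\sqrt m\,M_U,\qquad G:=Z-\mu,\qquad H:=\sqrt n\,(\widehat M_Y-M_Y),$$
$$\rho:=\frac1{1\vee|\mu|},\qquad r^2:=\Big(|M_X|^2+\frac mn\Big)\rho^2,\qquad v(t):=\frac1{\beta^2+t^2}.$$
For $V\in\{X,U,Y\}$ let $\sigma_V^2:=\mathbb E[V^{2\beta}]$, so that $\sigma_Y^2=\sigma_X^2\sigma_U^2$.

To handle the window we use
$$w^\pm(y):=(1\pm y^2)\Big(\frac{\sin(y/4)}{y/4}\Big)^4,\qquad w^-\le\mathbb 1_{[-1,1]}\le w^+ .$$
These functions are integrable and of exponential type one. Hence $w^\pm(y)=\int k^\pm(h)e^{\mathrm ihy}dh$, where $k^\pm$ is even, bounded, supported in $[-1,1]$ and has integral one.

Let $u\in L^2(\mathbb R)$, $\Delta(y):=e^{\beta y}\mathcal M^{-1}[u](e^y)$ and $L:=\log A$. Then $\|\mathcal M^{-1}[u]\|_A^2=\int_{-L}^L|\Delta|^2$, and Plancherel's identity gives
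$$\int w^\pm(y/L)|\Delta(y)|^2dy=\frac1{2\pi}\iint Lk^\pm(Lh)\,u(t+h)\overline{u(t)}\,dt\,dh.\tag{2.2}$$

## 3 Estimation without regularisation

### 3.1 The estimator

For $S\in\mathbb H$, equation (1.1) is equivalent to $\widehat M_U\,\mathcal M[S]=\widehat M_Y/(\beta+\mathrm it)$. The function $\widehat M_U$ is entire and positive at zero, so its zeros are isolated. Thus (1.1) has at most one solution in $\mathbb H$. It is useful to allow more general multipliers than $(\beta+\mathrm it)^{-1}$.

**Definition 3.1 (Quotient estimator).** Call $a:\mathbb R\to\mathbb C$ *admissible* if $a(-t)=\overline{a(t)}$ and $\int|a(t)|^2\log(e+|t|)dt<\infty$. Whenever the arguments lie in $L^2(\mathbb R)$, set
$$S_a:=\mathcal M^{-1}[aM_X],\qquad \check S_a:=\mathcal M^{-1}[aM_Y/\widehat M_U],\qquad \widehat S_a:=\mathcal M^{-1}[a\widehat M_Y/\widehat M_U].$$
For $a(t)=(\beta+\mathrm it)^{-1}$ we write $\check S$ and $\widehat S$. In this case $S_a=S^X$, and $\widehat S$ solves (1.1).

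The function $\check S_a$ is the conditional mean of $\widehat S_a$ given the error sample.

### 3.2 Risk bounds

By (2.2), the risk on a window involves $1/\widehat M_U$ at two distinct frequencies. The next result, proved in Appendix A, shows that the mixed moment diverges at most logarithmically as the frequencies merge.

**Proposition 3.2 (Inverse moments).** Let Assumption A hold, let $m\ge m_0$, and put $Q:=(1+|G|)/|Z|$. For $0<t<t'\le t+1$ and $\delta\in(0,1]$,
$$\mathbb E[Q(t)Q(t')]\le C\rho(t)\rho(t')\log\frac e{t'-t},\tag{3.1}$$
$$\mathbb E\big[Q(t)^2\mathbb 1\{|Z(t)|\ge\delta\}\big]\le C\rho(t)^2\log\frac e\delta,\qquad \mathbb P(|Z(t)|\le\delta)\le C\delta^2.\tag{3.2}$$

**Theorem 3.3 (Main result).** Let Assumption A hold, let $m\ge m_0$ and $n\ge1$, and let $a$ be admissible. Then $\widehat S_a$ and $\check S_a$ are almost surely well defined. In particular, (1.1) almost surely has exactly one solution in $\mathbb H$. Moreover:

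i) For every $A\ge16$,
$$\mathbb E\|\widehat S_a-S_a\|_A^2\le C\log\log A\int|a|^2r^2\,dt.$$

ii) For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\|\widehat S_a-S_a\|^2\le\frac C\alpha\int|a|^2r^2\log\frac{m(e+|t|)}\alpha\,dt.$$

Both bounds also hold for $\widehat S_a-\check S_a$ with $(m/n)\rho^2$ in place of $r^2$, and for $\check S_a-S_a$ with $|M_X|^2\rho^2$ in place of $r^2$.

*Proof.* We have
$$D:=\frac{\widehat M_Y}{\widehat M_U}-M_X=\sqrt{\frac mn}\,\frac HZ-M_X\frac GZ .$$
The two summands correspond to $\widehat S_a-\check S_a$ and $\check S_a-S_a$, and the argument below applies to each separately. By independence of the samples,
$$\mathbb E\big[|D(t)|^2\,\big|\,U_1,\dots,U_m\big]\le C\big(|M_X(t)|^2+m/n\big)Q(t)^2.\tag{3.3}$$

We first prove ii). The function $Z$ has Lipschitz constant $\Lambda:=1+m^{-1/2}\sum_jU_j^\beta|\xi_j|$, and $\mathbb E\Lambda\le C\sqrt m$. Let $k\in\mathbb N_0$ and $\delta\le1/2$, and let $\lambda$ be the Lebesgue measure of $\{t\in[k,k+1]:|Z(t)|\le2\delta\}$. If $\inf_{[k,k+1]}|Z|<\delta$, then $\lambda\ge\delta/\Lambda$. By Cauchy–Schwarz and (3.2),
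$$\mathbb P\Big(\inf_{[k,k+1]}|Z|<\delta\Big)\le\mathbb E\big[(\Lambda\lambda/\delta)^{1/2}\big]\le C(\sqrt m\,\delta)^{1/2}.$$
Take $\delta_k:=c\alpha^2m^{-1/2}(k+1)^{-4}$, with $c$ so small that these probabilities sum to at most $\alpha/2$. Outside the union of these events,
$$\int|aD|^2dt=2\int_0^\infty|aD|^2\,\mathbb 1\{|Z(t)|\ge\delta_{\lfloor t\rfloor}\}\,dt .$$
By (3.3) and (3.2), the right side has mean at most $C\int|a|^2r^2\log(m(e+|t|)/\alpha)dt$, which is finite. Markov's inequality gives ii). Letting $\alpha\to0$ shows that $aD\in L^2(\mathbb R)$ almost surely.

For i), put $u:=aD\mathbb 1_{(0,\infty)}$, so that $\widehat S_a-S_a=2\operatorname{Re}\mathcal M^{-1}[u]$. The conditional Cauchy–Schwarz inequality, (3.3) and (3.1) give, for $0<|h|\le1$,
$$\int\mathbb E|u(t+h)u(t)|\,dt\le C\log\frac e{|h|}\int|ar|(t+h)\,|ar|(t)\,dt\le C\log\frac e{|h|}\int|ar|^2dt .$$
Insert this into (2.2) for $w^+$ and use $L\int_0^{1/L}\log(e/h)dh=2+\log L$. ∎

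**Remark 3.4 (The threshold is superfluous on windows).** Note that $(m/n)\rho^2\le1/(n|M_U|^2)$. Take $a=\mathbb 1_{[-k,k]}/(\beta+\mathrm it)$ and add the bias of the cut-off. Then i) reproduces the risk bound of BJS, Section 3.3, on every fixed window and for every $k$, without their threshold. The choice $a=\mathbb 1_{[-k,k]}$ does the same for a density $f$ of $X$, since $\mathcal M[xf(x)]=M_X$.

The global risk of $\widehat S$ can be infinite, see Theorem 4.1. Restricting $\widehat S$ to a large window repairs this.

**Corollary 3.5 (Global risk).** Under the assumptions of Theorem 3.3, let $A:=16\vee m^{1/(2\beta)}$. Then
$$\mathbb E\|\widehat S\,\mathbb 1_{[1/A,A]}-S^X\|^2\le C\log\log A\int vr^2dt+\frac Cm .$$

*Proof.* Since $S^X(x)\le1\wedge\eta x^{-2\beta}$, the loss outside the window is at most $CA^{-2\beta}$. ∎

### 3.3 Minimax optimal rates

Let $s\ge0$ and $\gamma>1/2$. In this subsection constants may also depend on $s$ and $\gamma$. Let $\mathcal P$ be the set of laws of $(X,U)$ that satisfy Assumption A and
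$$\int|M_X(t)|^2(1+t^2)^sdt\le\eta,\qquad \eta^{-1}\le(1+|t|)^\gamma|M_U(t)|\le\eta\quad\text{for all }t.$$
Put $\tau:=\min\{1,(s+1)/\gamma\}$. On $\mathcal P$ we have $\rho(t)^2\le C\min\{1,(1+|t|)^{2\gamma}/m\}$, and therefore
$$\int vr^2dt\le C\big(m^{-\tau}+m^{1-1/(2\gamma)}n^{-1}\big).\tag{3.4}$$

The following lower bound adapts the two-point argument of Neumann (1997). It is proved in Appendix A.

**Proposition 3.6 (Lower bound).** If $\eta\ge\eta_0(\beta,\varepsilon,\gamma,s)$, then for all $n,m\ge1$ and $A\ge16$,
$$\inf_{\widetilde S}\sup_{\mathcal P}\mathbb E\|\widetilde S-S^X\|_A^2\ge c\,m^{-\tau},$$
where the infimum runs over all estimators based on the two samples.

Theorem 3.3, (3.4) and Proposition 3.6 give the next result.

**Corollary 3.7 (Optimality).** Let $\eta\ge\eta_0$ and fix $A\ge16$. If $m\ge m_0$ and $m^{1+\tau-1/(2\gamma)}\le n$, then the solution of (1.1) attains the minimax rate $m^{-\tau}$ over $\mathcal P$ for the loss $\|\cdot\|_A^2$.

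For $s+1\le\gamma$ the condition reads $m\le n^{2\gamma/(2s+2\gamma+1)}$. This is the whole range in which $m^{-\tau}$ dominates the oracle rate $n^{-2(s+1)/(2s+2\gamma+1)}+m^{-\tau}$ of BJS. Table 1 compares the bounds in this range.

| Estimator | Tuning | Loss | Risk bound |
|---|---|---|---|
| BJS, oracle | threshold, oracle cut-off | global | $m^{-\tau}$ |
| BJS, data-driven | threshold, penalised cut-off | global | $m^{-\tau}(\log m)^{(2+\delta)\tau}$, any $\delta>0$ |
| $\widehat S$ | none | fixed window | $m^{-\tau}$ |
| Corollary 3.5 | window given by $m$ and $\beta$ | global | $m^{-\tau}\log\log m$ |

*Table 1.*

Outside this range, still for $s+1\le\gamma$, the oracle rate is recovered on windows by keeping only $\lceil n^{2\gamma/(2s+2\gamma+1)}\rceil$ of the errors. The size of the error sample thus plays the role of a smoothing parameter.

## 4 Exact asymptotics

We now show that the growth of (1.2) in $A$ and in $m$ is a property of the estimator. In this section and in Appendix B the laws of $X$ and $U$ are fixed, and constants may depend on them.

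**Assumption B.** In addition to Assumption A, let $\mathbb E[X^{4\beta}]<\infty$ and let $M_U$ have no real zeros. For some $\kappa>0$ and $\gamma>1/2$, let $t^\gamma|M_U(t)|\to\kappa$ and $M_U'(t)=O(t^{-\gamma})$ as $t\to\infty$.

The conditions on $M_U$ hold for the uniform, Beta and Pareto errors of Section 2.1. Define
$$T:=\Big(\frac{m\kappa^2}{\sigma_U^2}\Big)^{1/(2\gamma)},\qquad b_{n,m}:=\frac2\pi\,\Gamma\Big(1+\frac1{2\gamma}\Big)\,\sigma_X^2\,\frac m{nT}.$$

**Theorem 4.1 (Exact constants).** Let Assumption B hold.

i) The ratio $\mathbb E\|\widehat S-\check S\|_A^2/b_{n,m}$ does not depend on $n$, and
$$\lim_{A\to\infty}\limsup_{m\to\infty}\left|\frac{\mathbb E\|\widehat S-\check S\|_A^2}{b_{n,m}\log\log A}-1\right|=0 .$$

ii) For all large $m$ we have $\mathbb E\|\widehat S-\check S\|^2=\infty$. However, as $n,m\to\infty$,
$$\frac{\|\widehat S-\check S\|^2}{b_{n,m}\log T}\longrightarrow1\qquad\text{in probability.}$$

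The proof is in Appendix B. Since $\check S$ is the conditional mean of $\widehat S$, we have $\mathbb E\|\widehat S-S^X\|_A^2\ge\mathbb E\|\widehat S-\check S\|_A^2$, and likewise for the global norm. Hence the factor $\log\log A$ in (1.2) and the second term in (3.4) are both attained.

**Corollary 4.2 (Consistency).** Let Assumption B hold and let $n,m\to\infty$. Then $\|\widehat S-S^X\|\to0$ in probability if and only if $m^{1-1/(2\gamma)}\log m=o(n)$. If $X$ has a density and $\liminf m/n>0$, then
$$\|\widehat S-S^X\|^2=(1+o_{\mathbb P}(1))\,b_{n,m}\log T .$$

*Proof.* By Theorem 3.3 ii),
$$\|\check S-S^X\|^2=O_{\mathbb P}\Big(\int v|M_X|^2\rho^2\log(m(e+|t|))\,dt\Big)=O_{\mathbb P}(T^{-1}\log T).$$
This tends to zero, so the first claim follows from Theorem 4.1 ii). Every bounded set of frequencies contributes $O(m^{-1}\log m)=o(T^{-1}\log T)$ to the integral. If $X$ has a density, then $M_X(t)\to0$ as $|t|\to\infty$, so the whole integral is $o(T^{-1}\log T)$. This gives the second claim. ∎

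For example, take uniform errors, or the Pareto$(1,1)$ errors of the simulations in BJS with $\beta<1/5$. Then $\gamma=\kappa=1$, and the last formula of the corollary becomes
$$\|\widehat S-S^X\|^2=(1+o_{\mathbb P}(1))\,\frac{\sigma_X^2\sigma_U}{2\sqrt\pi}\cdot\frac{\sqrt m\,\log m}{n}.$$
The estimator is consistent for $m=n$ and diverges for $m=n^2$.

**Remark 4.3 (The implicit filter).** Let $N$ be circular complex Gaussian with $\mathbb E|N|^2=\sigma_U^2$. Averaging over circles gives the known identity $\mathbb E[z/(z+N)]=1-e^{-|z|^2/\sigma_U^2}$. For $t$ of order $T$, the variable $G(t)$ converges in law to $N$ (Appendix B), and $1/|Z(t)|$ is uniformly integrable by (3.2). Hence
$$\mathbb E\big[\widehat M_Y(t)/\widehat M_U(t)\big]=M_X(t)\big(1-e^{-m|M_U(t)|^2/\sigma_U^2}+o(1)\big).$$
This is the filter of Showalter's method (Engl, Hanke and Neubauer, 1996) with parameter $\sigma_U^2/m$.

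## Appendix

### A Proofs of Section 3

We use two published inequalities. Here $|E|$ denotes the Lebesgue measure of a set $E$.

**Lemma A.1 (Nazarov, 1994).** Let $p(y)=\sum_{k=1}^Nc_ke^{\mathrm i\lambda_ky}$ with real $\lambda_k$. For every bounded interval $I$ and measurable $E\subset I$ with $|E|>0$,
$$\sup_I|p|\le(C_0|I|/|E|)^{N-1}\sup_E|p|,$$
where $C_0$ is an absolute constant.

**Lemma A.2 (Bobkov and Chistyakov, 2014).** If $N$ i.i.d. random vectors in $\mathbb R^d$ have a density bounded by $M$, then their sum has a density bounded by $(e/N)^{d/2}M$.

The next lemma is the main technical step.

**Lemma A.3 (Uniform density bound).** Let Assumption A hold. For $K\ge1$ and $0<t<t'\le K(t+1)$, put $h:=t'-t$, $\bar t:=t\wedge1$ and
$$W(y):=e^{\beta y}\Big(e^{\mathrm ity},\ \frac{e^{\mathrm it'y}-e^{\mathrm ity}}{h\wedge1}\Big)\in\mathbb C^2 .$$
There is an integer $\ell=\ell(\beta,\varepsilon)$ with the following property. For $N\ge\ell$, the sum $\sum_{j\le N}W(\xi_j)$ has a density bounded by $C_K\bar t^{-\ell}N^{-2}$, and its first coordinate has a density bounded by $C_K\bar t^{-\ell}N^{-1}$.

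*Proof.* Constants may depend on $K$. Let $\psi(y):=(e^{\mathrm ihy}-1)/(h\wedge1)$. For $z\in\mathbb C^2$ put
$$E_z(y):=e^{\mathrm ity}(z_1+z_2\psi(y)),\qquad P_z:=\operatorname{Re}E_z .$$
Then $|E_z(y)|\le C|z|(1+|y|)$, and
$$E_z'=E_{\mathsf Dz},\qquad \mathsf D:=\begin{pmatrix}\mathrm it&\mathrm i(h\vee1)\\0&\mathrm it'\end{pmatrix}.$$

*Step 1: for $|z|=1$ we have $\sup_{[0,1]}|P_z|\ge c\,\bar t^{\,4}$.*

The Gram matrix of $1$ and $\psi$ in $L^2[0,1]$ is continuous in $h$ and positive definite. It has positive definite limits as $h\to0$ and as $h\to\infty$. Hence $\int_0^1|E_z|^2\ge c$.

Moreover $|\int_0^1E_z^2|\le C/t$. For $h\le1$ this follows by integration by parts. For $h\ge1$, the function $E_z^2$ is a bounded combination of three exponentials with frequencies at least $2t$. Since $2P_z^2=|E_z|^2+\operatorname{Re}E_z^2$, the claim holds when $t$ exceeds a constant $t_1$.

Now let $t\le t_1$, so that $t'$ is bounded too. The function $P_z$ solves $(\partial^2+t^2)(\partial^2+t'^2)P=0$. A solution with non-zero initial data does not vanish identically on $[0,1]$, also in the limiting cases $t=0$ and $t=t'$. By compactness,
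$$\sup_{[0,1]}|P_z|\ge c\max_{0\le j\le3}|P_z^{(j)}(0)|.$$
The operator $(\partial+\mathrm it)(\partial+\mathrm it')$ annihilates $\overline{E_z}$. It therefore maps $2P_z$ to $E_{\tilde z}$, where $\tilde z:=(\mathsf D+\mathrm it)(\mathsf D+\mathrm it')z$. This matrix has bounded entries and determinant of modulus $4tt'(t+t')^2\ge16t^4$, so $|\tilde z|\ge ct^4$. The claim follows from
$$|\tilde z|\le C\big(|E_{\tilde z}(0)|+|E_{\tilde z}'(0)|\big)\le C\max_{0\le j\le3}|P_z^{(j)}(0)|.$$

*Step 2: an oscillatory integral.*

Suppose first that $\xi$ has the density $g_\varepsilon(y):=\frac\varepsilon2e^{-\varepsilon|y|}$. At a point of norm $\lambda\ge1$, the characteristic function of $W(\xi)$ equals $\int e^{\mathrm i\lambda F}g_\varepsilon$, where $F(y)=e^{\beta y}P_z(y)$ and $|z|=1$.

The matrix $\beta+\mathsf D$ has entries $O(1+t)$ and determinant of modulus at least $c(1+t)^2$. Thus $F'=(1+t)e^{\beta y}p$, where $p=P_{z'}$ and $c\le|z'|\le C$. Also $|p'(y)|\le C(1+t)(1+|y|)$.

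Let $R\ge1$ and $\delta\in(0,1]$. The function $p$ has the four real frequencies $\pm t,\pm t'$. Step 1 and Lemma A.1 give
$$\big|\{y\in[-R,R]:|p(y)|\le\delta\}\big|\le CR\,\bar t^{-4/3}\delta^{1/3}.$$
On $[-R,R]$ we split the integrand according to
$$1=\frac{\delta^4}{p^2+\delta^4}+\frac{p^2}{p^2+\delta^4}.$$
The first part contributes at most $\delta^2+CR\,\bar t^{-4/3}\delta^{1/3}$. The second part contributes
$$\frac1{\mathrm i\lambda(1+t)}\int_{-R}^R(e^{\mathrm i\lambda F})'\,u\,dy,\qquad u:=\frac{e^{-\beta y}g_\varepsilon\,p}{p^2+\delta^4}.$$
On $[-R,R]$ we have $|u|+|u'|\le C(1+t)Re^{\beta R}\delta^{-4}$ almost everywhere. Integrating by parts and adding the tails gives
$$\Big|\int e^{\mathrm i\lambda F}g_\varepsilon\Big|\le e^{-\varepsilon R}+CR\,\bar t^{-4/3}\delta^{1/3}+\frac{CR^2e^{\beta R}}{\lambda\delta^4}.$$
Choose $\delta=\lambda^{-1/8}$ and $R=1+(\log\lambda)/(4\beta)$. The right side is then at most $C\bar t^{-2}\lambda^{-\alpha}$, with $\alpha:=\min\{\varepsilon/(4\beta),1/25\}$.

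*Step 3: change of measure.*

Fix an integer $k>4/\alpha$ and put $\ell:=2k$. By Step 2 and Fourier inversion, $\Sigma:=\sum_{j\le k}W(\xi_j)$ has a density bounded by $C\bar t^{-\ell}$ under $g_\varepsilon$. Under $g$, the Cauchy–Schwarz inequality gives, for every measurable $f\ge0$,
$$\big(\mathbb E f(\Sigma)\big)^2\le\Big(\int\frac{g^2}{g_\varepsilon}\Big)^k\,C\bar t^{-\ell}\int f^2\le C\bar t^{-\ell}\int f^2 .$$
So $\Sigma$ has a density whose squared $L^2$-norm is at most $C\bar t^{-\ell}$. A sum of $\ell=2k$ terms therefore has a density bounded by $C\bar t^{-\ell}$.

Apply Lemma A.2 with $d=4$ to $\lfloor N/\ell\rfloor$ such blocks. The remaining summands cannot increase the bound. For the first coordinate, take $z_2=0$ and $d=2$. ∎

**Proof of Proposition 3.2.** Split $\{1,\dots,m\}$ into three groups $I_1,I_2,I_3$, each of size at least $m/4$. Choose $m_0\ge12$ such that $m_0/4\ge\ell\vee(60\beta/\varepsilon)$.

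*A weighted measure.* Let $G_j$ be the contribution of $I_j$ to $G$. Put $\Omega_j:=1+|G_j(t)|+|G_j(t')|$ and $\Omega:=\Omega_1+\Omega_2+\Omega_3$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E\Omega_j^5\le C$. Define the finite measure $d\mathbb Q:=\Omega^4d\mathbb P$, and note that $\mathbb Q\ge\mathbb P$. Since $1\vee|\mu|\le(1+|G|)(1+|Z|)$, we have
$$Q(u)\le\rho(u)\,\Omega^2\,(1+|Z(u)|^{-1}),\qquad u\in\{t,t'\}.\tag{A.1}$$

For $N\ge60\beta/\varepsilon$, the inequality of arithmetic and geometric means, Jensen's inequality and (2.1) give
$$\mathbb E\Big[\Big(\frac1N\sum_{j\le N}U_j^\beta\Big)^{-15}\Big]\le\big(\mathbb Ee^{15\beta|\xi|/N}\big)^N\le C.\tag{A.2}$$
By Hölder's inequality, $\zeta:=Z(0)/2$ therefore satisfies $\int\zeta^{-3}d\mathbb Q\le C$.

*Low frequencies.* The bound of Lemma A.3 degenerates as $t\to0$, but cancellation in $Z(t)$ then becomes unlikely. For $u\in\{t,t'\}$ let $B_u:=\{|Z(u)|<\zeta\}$. On $B_u$ we have $|Z(u)-Z(0)|>Z(0)/2$. Since $|e^{\mathrm iu\xi}-1|\le\frac14+2\cdot\mathbb 1\{|\xi|>1/(4u)\}$, this implies
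$$\sum_jU_j^\beta\big(8\cdot\mathbb 1\{|\xi_j|>1/(4u)\}-1\big)>0 .$$
The sum over at least one group $I_i$ is then positive. Call that event $B_{u,i}$. By Cauchy–Schwarz, (A.2) and (2.1),
$$\mathbb P(B_{u,i})\le8\,\mathbb E\,\frac{\sum_{j\in I_i}U_j^\beta\mathbb 1\{|\xi_j|>1/(4u)\}}{\sum_{j\in I_i}U_j^\beta}\le C\,\mathbb E\big[U^{2\beta}\mathbb 1\{|\xi|>1/(4u)\}\big]^{1/2}\le Ce^{-c/u}.$$
Hölder's inequality now gives $\mathbb E[\mathbb 1_{B_{u,i}}\Omega_j^4]\le Ce^{-c/u}$ for all $i,j$.

*Small balls.* Let $h:=t'-t$. For each pair $(i,j)$ choose $k\notin\{i,j\}$, condition on the variables outside $I_k$, and apply Lemma A.3 with $K=1$ to $I_k$. For Borel sets $E\subset\mathbb C^2$ this gives
$$\mathbb Q\Big(B_t\cap\Big\{\Big(Z(t),\frac{Z(t')-Z(t)}h\Big)\in E\Big\}\Big)\le C\sum_{i,j}\mathbb E[\mathbb 1_{B_{t,i}}\Omega_j^4]\,\bar t^{-\ell}|E|\le C|E|.\tag{A.3}$$
In the same way, $\mathbb Q(B_u\cap\{|Z(u)|\le\delta\})\le C\delta^2$. Outside $B_u$ we have $|Z(u)|\ge\zeta$, and $\mathbb Q(\zeta\le\delta)\le C\delta^3$. Thus
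$$\mathbb Q(|Z(u)|\le\delta)\le C\delta^2,\qquad u\in\{t,t'\},\ \delta\le1.\tag{A.4}$$
Together with (A.1), this proves (3.2). It also shows that $\int|Z(u)|^{-3/2}d\mathbb Q\le C$.

*The mixed moment.* By (A.1), it remains to show that $\int|Z(t)Z(t')|^{-1}d\mathbb Q\le C\log(e/h)$. Outside $B_t$ the integrand is at most $\zeta^{-1}|Z(t')|^{-1}$, whose integral is bounded by Hölder's inequality with exponents $3$ and $3/2$. The region where one of the two moduli exceeds $1$ also contributes at most $C$.

For $x,x'\in(0,1]$, (A.3) and (A.4) give
$$\mathbb Q\big(B_t,\ |Z(t)|\le x,\ |Z(t')|\le x'\big)\le C\min\{x^2,\ x'^2,\ x^2x'^2/h^2\}.$$
Summing over $x,x'\in\{1,\frac12,\frac14,\dots\}$, the remaining region contributes at most
$$C\sum_{x'}\sum_{x\le x'}\frac x{x'}\min\{1,x'^2/h^2\}\le C\sum_{x'}\min\{1,x'^2/h^2\}\le C\log(e/h).\qquad∎$$

**Proof of Proposition 3.6.** We construct densities of $\log X$ and $\log U$. Write $\tilde f(z):=\int e^{zy}f(y)dy$.

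Let $b:=6\beta+\varepsilon$ and $\phi(y):=b/(\pi\cosh by)$. Then $|\phi^{(j)}(y-u)|\le C_j\phi(y)$ for $|u|\le1$. Let $g_*$ be the Gamma density with shape $\gamma$ and rate $2b$, so that $\tilde g_*(z)=(1-z/(2b))^{-\gamma}$. Put $g_0:=(1-p)g_*+p\phi$. Since $\tilde\phi(\beta+\mathrm it)$ decays faster than any power, we can fix $p>0$ so small that $|\tilde g_0(\beta+\mathrm it)|\asymp(1+|t|)^{-\gamma}$.

Let $\chi$ be a smooth even density supported in $[-1,1]$. For $\nu\ge1$ and $0<\vartheta\le\vartheta_0$ put
$$\omega(y):=\vartheta\chi(y)\sin\nu y,\qquad q(y):=c_\nu\phi(y)\big(1+\tfrac12\nu^{-s}\cos\nu y\big),$$
where $c_\nu\in[2/3,2]$ normalises $q$. Note that $\int\omega=0$. We compare the two hypotheses
$$(\log X,\log U)\sim(q+q*\omega,\ g_0)\qquad\text{and}\qquad(\log X,\log U)\sim(q,\ g_0+g_0*\omega).$$
They give the same law of $Y$.

*Both lie in $\mathcal P$.* Integration by parts gives, for every $N$,
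$$|\phi*\omega|\le C_N\vartheta\nu^{-N}\phi,\qquad |\tilde\omega(\pm b+\mathrm it)|\le C_N\vartheta\big(1+\big||t|-\nu\big|\big)^{-N}.$$
Inverting $\tilde g_*\tilde\omega$ along the lines $\operatorname{Re}z=\pm b$ yields $|g_**\omega(y)|\le C\vartheta\nu^{-\gamma}e^{-b|y|}$. Therefore
$$|g_0*\omega|\le C\vartheta\nu^{-\gamma}g_0,\qquad|q*\omega|\le C\vartheta q,\qquad|\tilde\omega(\beta+\mathrm it)|\le C\vartheta.\tag{A.5}$$
Also $\int|\tilde q(\beta+\mathrm it)|^2(1+t^2)^sdt\le C$ uniformly in $\nu$. For small $\vartheta_0$ and large $\eta_0$, both hypotheses thus consist of densities and lie in $\mathcal P$.

*Separation.* Use $2\cos(\nu(y-u))\sin\nu u=\sin\nu y+\sin(2\nu u-\nu y)$ and integrate the second term by parts in $u$. This gives
$$q*\omega(y)=\tfrac14c_\nu\vartheta\nu^{-s}\big((\phi*\chi)(y)\sin\nu y+O(\nu^{-2}\phi(y))\big).$$
After two integrations by parts in $y$, the survival functions at $e^y$ are seen to differ by
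$$\int_y^\infty q*\omega=\tfrac14c_\nu\vartheta\nu^{-s-1}\big((\phi*\chi)(y)\cos\nu y+O(\nu^{-1})\big).$$
For $\nu$ at least a constant $\nu_0$, their squared $\|\cdot\|_A$-distance is therefore at least $c\vartheta^2\nu^{-2s-2}$.

*Conclusion.* Take $(\vartheta,\nu)=(\vartheta_0,\nu_0m^{1/(2\gamma)})$ or $(\vartheta,\nu)=(\vartheta_0m^{-1/2},\nu_0)$. By (A.5), the $\chi^2$-divergence between the two laws of the data is at most $(1+C\vartheta^2\nu^{-2\gamma})^m-1\le C$. The two-point method (Tsybakov, 2009, Theorem 2.2) gives the lower bounds $cm^{-(s+1)/\gamma}$ and $cm^{-1}$, respectively. ∎

### B Proofs of Section 4

Fix $K>1$ and let $J:=[T/K,KT]$. Under Assumption B, for large $m$ we have $|\mu|+|\mu'|\le C_K$ on $J$. Moreover $|\mu(Tu)|^2/\sigma_U^2\to u^{-2\gamma}$ uniformly on $[1/K,K]$. Put
$$\lambda(t):=\frac2{\sigma_U^2}\exp\Big(-\frac{|\mu(t)|^2}{\sigma_U^2}\Big).$$
This is $2\pi$ times the density of $\mu(t)+N$ at zero, with $N$ as in Remark 4.3. As $m\to\infty$,
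$$\frac1{b_{n,m}}\cdot\frac{m\sigma_Y^2}{\pi n}\int_Jv\lambda\,dt\longrightarrow\theta_K:=\frac{\int_{1/K}^Ku^{-2}e^{-u^{-2\gamma}}du}{\Gamma(1+1/(2\gamma))},\tag{B.1}$$
and $\theta_K\to1$ as $K\to\infty$.

**Lemma B.1 (Gaussian approximation).** Let $m\to\infty$ and let $t=t_m$ and $t'=t'_m$ lie in $J$.

i) For fixed $h$, the pair $(G(t),G(t+h))$ converges in law to a centred circular Gaussian vector $(N,N_h)$ with variances $\sigma_U^2$ and $\mathbb E[N_h\overline N]=\mathbb E[U^{2\beta+\mathrm ih}]$.

ii) The density of $G(t)$ converges uniformly to that of $N$. If $|t-t'|\to\infty$, the density of $(G(t),G(t'))$ converges uniformly to that of two independent copies of $N$.

*Proof.* We have
$$\mathbb E[G(t')\overline{G(t)}]=\mathbb E[U^{2\beta+\mathrm i(t'-t)}]-M_U(t')\overline{M_U(t)},\qquad \mathbb E[G(t')G(t)]=\mathbb E[U^{2\beta+\mathrm i(t'+t)}]-M_U(t')M_U(t).$$
The Riemann–Lebesgue lemma and Lyapunov's theorem give convergence in law in all three cases.

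For the densities, let $B\in\mathbb R^d$, $d\in\{2,4\}$, be a sum of $\ell$ of the unnormalised summands, and let $\varphi$ be its characteristic function. By Lemma A.3, applied with $K^2$ in place of $K$, the vector $B$ has a density bounded by $C_K$. Hence $\int|\varphi|^2\le C_K$.

Let $B'$ be an independent copy of $B$. Then $B-B'$ has a density bounded by $C_K$ and lies in a fixed ball with probability at least $1/2$. The subset of this ball on which $1-\cos\langle x,z\rangle<\delta(1\wedge|x|^2)$ has volume $O(\sqrt\delta)$, uniformly in $x$. Taking $\delta$ small gives
$$1-|\varphi(x)|^2=\mathbb E[1-\cos\langle x,B-B'\rangle]\ge c_K(1\wedge|x|^2).$$

The characteristic function of the normalised sum is bounded by $|\varphi(x/\sqrt m)|^{\lfloor m/\ell\rfloor}$. This is at most $e^{-c_K|x|^2}$ for $|x|\le\sqrt m$, and its integral over $|x|>\sqrt m$ is $O(m^{d/2}e^{-c_Km})$. Dominated convergence and Fourier inversion complete the proof. ∎

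**Proof of Theorem 4.1.** The Mellin transform of $\widehat S-\check S$ is $\sqrt{m/n}\,aH/Z$, with $a(t)=(\beta+\mathrm it)^{-1}$. The covariance function of $H$ does not depend on $n$, which gives the first claim of i).

Write $\widehat S-\check S=F_J+F_{\rm out}$, where $F_J$ contains the frequencies with $|t|\in J$. From $\rho(t)^2\le C\min\{1,(1+|t|)^{2\gamma}/m\}$ we obtain
$$\limsup_{m\to\infty}\,T\int_{|t|\notin J}v\rho^2\Big(1+\frac{\log(m(e+|t|))}{\log T}\Big)dt\le C\big(K^{1-2\gamma}+K^{-1}\big).$$
Apply Theorem 3.3 with the multiplier $a(t)\mathbb 1\{|t|\notin J\}$. As $m\to\infty$ and then $K\to\infty$, it shows that

- $\mathbb E\|F_{\rm out}\|_A^2/(b_{n,m}\log\log A)\to0$, uniformly in $A\ge16$;
- $\|F_{\rm out}\|^2/(b_{n,m}\log T)\to0$ in probability.

By the triangle inequality, it suffices to prove both limits for $F_J$, with $\theta_K$ in place of $1$.

*Part i): a Gaussian computation.* For $|z|\le C_K$, $|z'-z|\le C_K|h|$ and small $h\ne0$, we claim that
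$$\Phi_h(z,z'):=\mathbb E\frac1{(z'+N_h)\overline{(z+N)}}=\frac2{\sigma_U^2}e^{-|z|^2/\sigma_U^2}\log\frac1{|h|}+O_K(1).\tag{B.2}$$
Put $\varrho:=\mathbb E[U^{2\beta+\mathrm ih}]/\sigma_U^2$. As a function of $h$, this is the characteristic function of a non-degenerate law with finite variance. So $\varrho=1+O(h)$ and $1-|\varrho|^2\asymp h^2$. Consequently $z'+N_h=\varrho\,(z+N+V)$, where $V$ is complex Gaussian and independent of $N$, with mean $O_K(h)$ and variance of exact order $h^2$.

Let $p$ be the density of $z+N$. For fixed $V\neq0$,
$$\int_{\mathbb C}\frac{p(x)\,dx}{(x+V)\bar x}=\int_{|x|>2|V|}\frac{p(x)}{|x|^2}dx+O(1)=2\pi p(0)\log_+\frac1{|V|}+O(1).$$
Indeed, the disc $|x|\le2|V|$ contributes $O(1)$ by scaling. Outside it, replacing $x+V$ by $x$ costs at most $C\int_{|x|>2|V|}|V||x|^{-3}dx=O(1)$. The second equality holds because $p$ is a bounded Lipschitz density. Finally $\mathbb E\log_+(1/|V|)=\log(1/|h|)+O_K(1)$, which proves (B.2).

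*Part i): conclusion.* Fix a small $h\ne0$. By Lemma A.3, the marginal and joint densities of $Z(t)$ and $Z(t+h)$ are bounded uniformly in $t\in J$ and large $m$. Hence $\mathbb E|Z(t)Z(t+h)|^{-3/2}$ is bounded. Apply Lemma B.1 i) along subsequences on which $\mu(t)$ and $\mu(t+h)$ converge. This gives
$$\sup_{t,\,t+h\in J}\Big|\mathbb E\frac1{Z(t+h)\overline{Z(t)}}-\Phi_h(\mu(t),\mu(t+h))\Big|\longrightarrow0 .$$
By (3.1) and (B.2), this supremum is at most $C_K\log(e/|h|)$, so dominated convergence in $h$ applies.

Uniformly in $t\in J$ and $|h|\le1$,
$$\mathbb E[H(t+h)\overline{H(t)}]=\sigma_Y^2+O(h)+o(1),\qquad a(t+h)\overline{a(t)}=v(t)(1+o(1)).$$
The constraint $t+h\in J$ removes a set of length at most one from $J$, which is negligible. Negative frequencies contribute the complex conjugate of the positive ones. Also $\int Lk^\pm(Lh)\log(1/|h|)dh=\log L+O(1)$.

For fixed large $L=\log A$ and either sign, the expectation of (2.2) for $F_J$ therefore equals
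$$\frac{m\sigma_Y^2}{\pi n}\Big(\int_Jv\lambda\,dt\Big)\log L+b_{n,m}\big(O_K(1)+o(1)\big),$$
where the term $O_K(1)$ is uniform in $L$. The two signs enclose $\mathbb E\|F_J\|_A^2$, so (B.1) proves i).

*Part ii): infinite risk.* We have
$$\|F_J\|^2=\frac m{\pi n}\int_Jv\,|H|^2|Z|^{-2}dt .$$
By Lemma B.1 ii), for large $m$ the density of $Z(t)$ is bounded below near zero for all $t\in J$. Thus $\mathbb E|Z(t)|^{-2}=\infty$. Since $H$ is independent of $Z$ and $\mathbb E|H(t)|^2\to\sigma_Y^2$ uniformly on $J$, the risk is infinite.

*Part ii): truncation.* Put $\delta:=1/(T\log T)$. We show that $\mathbb P(\inf_J|Z|<\delta)\to0$. The function $t\mapsto1\wedge(2-|Z(t)|/\delta)_+$ is Lipschitz, and bounding its supremum by its value at $T$ plus its variation gives
$$\mathbb 1\{\inf_J|Z|<\delta\}\le\mathbb 1\{|Z(T)|\le2\delta\}+\frac1\delta\int_J|Z'(t)|\,\mathbb 1\{|Z(t)|\le2\delta\}\,dt .$$
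Split the error sample into two halves and write $Z=Z_1+Z_2$ accordingly. On $J$,
$$\mathbb E|Z_i'(t)|\le|\mu'(t)|+\mathbb E[U^{2\beta}\xi^2]^{1/2}\le C_K .$$
Conditionally on half $i$, the variable $Z(t)$ has a bounded density by Lemma A.3. Hence $\mathbb E[|Z'(t)|\mathbb 1\{|Z(t)|\le2\delta\}]\le C_K\delta^2$, and
$$\mathbb P\big(\inf_J|Z|<\delta\big)\le C_K(\delta^2+T\delta)\to0 .$$
We may therefore replace $|Z|^{-2}$ by $R:=|Z|^{-2}\mathbb 1\{|Z|\ge\delta\}$.

*Part ii): two moments.* Let $I:=\int_Jv|H|^2R\,dt$. Since $\log(1/\delta)\sim\log T$, Lemma B.1 ii) gives $\mathbb ER(t)=(\lambda(t)+o(1))\log T$ uniformly on $J$. As $\lambda\ge c_K$ on $J$,
$$\mathbb EI=(1+o(1))\,\sigma_Y^2\log T\int_Jv\lambda\,dt .$$

For the second moment, note that $\mathbb E|H(t)|^4\le C$ and that $v\asymp T^{-2}$ on $J$. Thus a set of pairs $(t,t')$ is negligible if the integral of $\mathbb E[R(t)R(t')]$ over it is $o(T^2\log^2T)$. For every pair, the region where $|Z(t)|>1$ or $|Z(t')|>1$ contributes $O(\log T)$ to this expectation. We distinguish three ranges of $h:=|t-t'|$.

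- *$h\le1$.* Lemma A.3 gives $\mathbb P(|Z(t)|\le x,|Z(t')|\le x')\le C\min\{x^2,x'^2,x^2x'^2/h^2\}$. Summing over dyadic $x,x'$,
$$\mathbb E[R(t)R(t')]\le C\log T+C\sum_{\delta\le x\le x'\le1}(x'\vee h)^{-2}.$$
The integral of the sum over $h\in(0,1)$ is at most $\sum_{\delta\le x\le x'\le1}2/x'\le C/\delta$. These pairs contribute $O(T/\delta)=O(T^2\log T)$, which is negligible.

- *$1<h\le\sqrt T$.* The joint density is bounded by Lemma A.3. These pairs contribute $O(T^{3/2}\log^2T)$, which is negligible.

- *$h>\sqrt T$.* Lemma B.1 ii) gives $\mathbb E[R(t)R(t')]=(\lambda(t)\lambda(t')+o(1))\log^2T$ uniformly. Expanding the fourth moment of a sum of i.i.d. centred variables gives
$$\mathbb E|H(t)H(t')|^2=\mathbb E|H(t)|^2\,\mathbb E|H(t')|^2+\big|\mathbb E[H(t)\overline{H(t')}]\big|^2+\big|\mathbb E[H(t)H(t')]\big|^2+O(1/n).$$
Since $Y$ has a density, this tends uniformly to $\sigma_Y^4$ by the Riemann–Lebesgue lemma.

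It follows that $\mathbb E[I^2]=(1+o(1))(\mathbb EI)^2$, so $I/\mathbb EI\to1$ in probability. By (B.1), $\|F_J\|^2/(b_{n,m}\log T)\to\theta_K$ in probability, which completes the proof. ∎
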